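# The Price of Forgetting in Online Chasing: Regret Bounds for Model Selection From a Sliding Window

Claude

*Autonomous unpublished manuscript*

***Abstract*—The IPOC ensemble of Chen et al. chooses among $N$ interval forecasters, pays up to $L_c$ whenever it changes model, and has regret $O(\sqrt{L_cT\log N})$ over $T$ rounds. That bound uses losses summed over the whole stream, whereas the selector designed for the framework looks at the last $L\ge L_c$ rounds. We ask how much of the bound survives for selectors that see only the last $L$ loss vectors and their own last $L$ choices, on streams fixed in advance. With switching cost $L_c$, every such selector has worst-case regret $\Omega\big((L_c/L)\,T\,2^{-12\sqrt{\log(T/L)}}\big)$, even with a clock and an unlimited random seed. For known $T$ and $L\ge50+9\sqrt{\log T}$, we construct one with regret $O\big(NT\,2^{-\frac13\sqrt{\log(T/L)/N}}\big)$. For a fixed pool, bounded $L/L_c$ and $\log T\le L\le T^{0.99}$, the minimax regret is therefore $T\,2^{-\Theta(\sqrt{\log T})}$. With neither clock nor seed, the optimal long-run regret per round is $\Theta(L_c/L)$, uniformly in $N$. Up to a factor of order $\alpha^2$, both lower bounds also hold for IPOC's actual interval loss, with three forecast steps calibrated separately at a fixed level $\alpha\in[1/L_c,1/2]$.**

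***Index Terms*—Online learning, bounded recall, switching cost, lower bound, interval forecasting, ensemble learning.**

## I. Introduction

PREDICTIVE auto-scaling needs interval forecasts of workloads whose behavior keeps changing. The IPOC framework [1], [2] maintains a pool of $N$ forecasters and follows one at a time. Its intervals are calibrated on its own last $L_c$ residuals, so a change of model can disturb the next $L_c$ forecasts. Treating this as a switching cost gives regret $O(\sqrt{L_cT\log N})$ [1, Theorem 3]. Three requirements shape the choice of selector.

**R1. Compete with the best model:** Regret over the whole stream should be small.

**R2. Pay for recalibration:** Each change of model may cost $L_c$.

**R3. Keep only recent data:** Decisions should be made from a window of $L\ge L_c$ rounds.

The theorem of [1] meets R1 and R2 through Follow the Perturbed Leader (FTPL) [3], which retains cumulative losses. The selector FTPL-CI [1, Algorithm 4] uses a window instead and comes without a regret bound. Can the theorem be extended to any window selector?

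The standard remedy is to restart FTPL every $L$ rounds. This gives $O(T\sqrt{L_c\log N/L})$, the best earlier guarantee that we know for this class. It is vacuous when $L_c$ and $L$ are comparable, as in the sensitivity study of [1]. The known lower bound for bounded recall [6] does not settle the question either, because it assumes that the learner cannot see its own choices. An ensemble knows which models it has recently followed, and those choices can carry information indefinitely.

Our contributions, all for streams fixed in advance, are as follows.

1) Every window selector has worst-case regret $\Omega((L_c/L)\,T\,2^{-12\sqrt{\log(T/L)}})$, even with a clock and a persistent random seed (Theorem 1). When $L/L_c=T^{o(1)}$, this excludes every bound $O(T^{1-c})$ with $c>0$.

2) For known $T$ and $L\ge50+9\sqrt{\log T}$, a seeded selector attains $O(NT\,2^{-\frac13\sqrt{\log(T/L)/N}})$ (Theorem 2). The square root of a logarithm in the exponent is thus the correct order for fixed $N$ and comparable $L,L_c$.

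3) With neither clock nor seed, the optimal long-run regret per round is $\Theta(L_c/L)$ (Theorem 3). For long horizons, this squares the restart rate in $L_c/L$ and removes its dependence on $N$.

4) Both lower bounds extend from switching costs to IPOC's pinball loss, for three forecast steps calibrated separately at a fixed level $\alpha\in[1/L_c,1/2]$ (Lemma 1).

The unusual rate has a simple origin. A selector that has stopped switching between two good models remembers one bit. If it reacts to changes at one time scale, it loses on noisy streams at the next finer scale, unless it reacts there too. Each step down the scales weakens this conclusion by a constant factor. Balancing the number of scales against their spacing produces $\sqrt{\log T}$.

## II. Related Works

*Switching Costs:* Kalai and Vempala [3] give the selector used in [1], and Emek et al. [4] reduce stateful learning to it through chasing oracles. Altschuler and Talwar [5] give tight bounds under limited switching. These works allow unlimited recall.

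*Bounded Recall:* Schneider and Vodrahalli [6] are the closest predecessors. They obtain per-round regret $\Theta(\sqrt{\log N/L})$ for learners that see the last $L$ loss vectors, without their own choices and without switching costs. Lehrer and Solan [7] construct almost regret-free strategies with bounded recall. Storing information in one's own actions is an established device in repeated games [7], [8], and we borrow it. Here each stored symbol has a price. Space-bounded learning [9] limits the number of stored bits but lets them persist for free.

*Finite Memory and Random Scales:* Lemma 2 is in the tradition of finite-memory hypothesis testing [10], [11]. Drawing a random time scale and telescoping across scales is an idea from selective prediction [12], [13]. Moving with probability proportional to an observed cost is a familiar feature of memoryless online algorithms [14]. To our knowledge, the recursion between scales in Lemma 4 and the rates above are new.

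## III. Preliminary

### A. Interval Forecasting With a Chasing Oracle

Logarithms are binary. Throughout, $N\ge2$, $1\le L_c\le L$ and $T\ge2L$. In round $t$ the selector chooses $a_t\in[N]$ and then sees the base losses $\ell_t\in[0,1]^N$. The losses are fixed in advance.

**Definition 1 (Regret):** The switching regret is
$$R^{\rm sw}_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)+L_c\sum_{t=2}^T\mathbf 1\{a_t\ne a_{t-1}\}\Big]-\min_j\sum_{t=1}^T\ell_t(j).$$
The interval regret $R^{\rm int}_T$ is the expected total loss of the ensemble's own intervals, minus the same minimum.

Under the chasing oracle, the ensemble's loss lies in $[0,1]$ and equals $\ell_t(a_t)$ whenever $a_{t-L_c}=\dots=a_t$ [1, proof of Theorem 2]. Hence
$$R^{\rm int}_T\le R^{\rm sw}_T+L_c,\tag{1}$$
and our upper bounds transfer to IPOC.

For lower bounds on $R^{\rm int}_T$, we apply the rule of [1, Eqs. (4)–(5)] to each of $H$ forecast steps, with the level fixed at $\alpha$ (that is, $\gamma=0$). The radius $Q$ is the smallest number exceeded by at most $\lfloor\alpha L_c\rfloor$ of the last $L_c$ absolute residuals. A step with residual $e$, meaning truth minus forecast, costs $\alpha(Q-e)$ if $e\le Q$ and $(1-\alpha)(e-Q)$ otherwise. The loss of a round is the average over its steps.

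The ensemble uses the point forecasts of model $a_t$ and its own residuals. Residual sets are filled during a warm-up in which it follows model 1.

Every lower bound below holds for each of two pairs $(R,\kappa)$:

- $R=R^{\rm sw}$ and $\kappa=L_c/(4L)$;
- $R=R^{\rm int}$ and $\kappa=\alpha^2L_c/(96L)$, with $H=3$ and $1/L_c\le\alpha\le1/2$.

### B. Window Selectors

The window $W_t$ lists the pairs $(\ell_{t'},a_{t'})$ of the last $L$ rounds in order, or all earlier pairs if $t\le L$.

**Definition 2 (Seeded Window Selector):** The selector draws a seed $\omega$ of arbitrary size, independently of the data, and chooses $a_t=\pi(\omega,t,W_t)$. It may know $T$.

**Definition 3 (Stationary Window Selector):** The selector draws $a_t$ from a distribution $\pi(W_t)$ using fresh coins. The rule $\pi$ depends on neither $t$ nor $T$.

Fresh coins can be placed in the seed, so stationary selectors are a special case of seeded ones. Restarted FTPL is seeded. FTPL-CI is stationary when its sampled losses come from the window.

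## IV. Formulation and Modeling

### A. From Intervals to Blocks

Divide the first $nL$ rounds into $n=\lfloor T/L\rfloor-1$ blocks of length $L$. Block $v$ carries a symbol $s_v\in\{1,2\}$, which names the better model and determines the loss vector throughout the block. Let $b_v=1$ if the block's last choice is model 1, and $b_v=2$ otherwise.

A block is *busy* if one of its rounds has $a_t>2$, or has $t\ge2$ and $a_t\ne a_{t-1}$. Otherwise it is *calm*. After a calm block, the window is determined by $(b_v,s_v)$, and we denote it by $[b_v,s_v]$. For $s\in\{1,2\}^n$, define
$$M(s)=\mathbb E\,\#\{v:b_v\ne s_v\}-\min_{j\in\{1,2\}}\#\{v:s_v\ne j\},\qquad U(s)=\mathbb E\,\#\{\text{busy blocks}\}.$$

**Lemma 1 (Embedding):** For each $\delta\in(0,\kappa]$ there are two loss vectors, one per symbol, with the following property. For every selector and every $s$, some instance with these block losses satisfies
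$$R_T\ge L\big(\delta M(s)+\kappa U(s)\big).\tag{2}$$

*Proof:* Let $\chi_t(i)=0$ if round $t$ lies in a block with symbol $i$, and $\chi_t(i)=1$ otherwise. A calm block with $b_v\ne s_v$ consists of $L$ wrong choices. The expected regret for the losses $\delta\chi_t$ is therefore at least $\delta L(M-U)$. It suffices to add a nonnegative penalty that vanishes for base models 1 and 2 and costs the ensemble at least $2\kappa LU$ in expectation.

For $R^{\rm sw}$, take $\ell_t(i)=\delta\chi_t(i)+\frac12\mathbf 1\{i>2\}$. A busy block contains a switch or follows one model $i>2$ throughout. Its penalty is at least $\min\{L_c,L/2\}\ge2\kappa L$.

For $R^{\rm int}$, let $K=\lfloor\alpha L_c\rfloor$, and draw independent uniform $K$-subsets $A_1,A_2$ of $\mathbb Z_{L_c}$. Put $A_i=\mathbb Z_{L_c}$ for $i>2$, and let $z_t(i)=\mathbf 1\{t\bmod L_c\in A_i\}$. The stream is zero. In every round, including the warm-up, model $i$ issues forecasts with the three residuals
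$$-z_t(i),\qquad z_t(i)-\tfrac12,\qquad \tfrac{3\delta}{2\alpha}\big(1-2\chi_t(i)\big).$$
The second and third radii are always $1/2$ and $3\delta/(2\alpha)$. Following model $i$ with first radius $Q\in\{0,1\}$ thus costs
$$\tfrac\alpha3(1+Q)+\delta\chi_t(i).$$
Base models 1 and 2 always have $Q=0$, and the others always have $Q=1$. The base losses, and hence the selector's choices, are independent of $A_1,A_2$.

Suppose the ensemble's last $L_c$ choices are neither all 1 nor all 2. Replace choices above 2 by 1 or 2 so that both values occur. This cannot increase $Q$. Let $S$ be the set of phases at which the choice is now 2, and let $X_i=|A_i\cap S|$. There are $K-X_1+X_2$ absolute residuals equal to 1 at the first step, so $Q=1$ if $X_2>X_1$.

Exchange a fixed phase in $S$ with a fixed phase outside $S$. This preserves the law of $A_2$ and changes $X_2$ with probability $2K(L_c-K)/(L_c(L_c-1))$. When it does, at least one of the two values differs from $X_1$. Since $X_1,X_2$ are i.i.d.,
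$$\mathbb P(Q=1)\ge\tfrac12\mathbb P(X_1\ne X_2)\ge\frac{K(L_c-K)}{2L_c(L_c-1)}.$$

A round that makes a block busy puts the next $L_c-1$ rounds in this situation. Each round is charged by at most two blocks. The expected penalty is therefore at least
$$\frac\alpha3\cdot\frac{K(L_c-K)}{4L_c}\,U\ge\frac{\alpha^2L_c}{48}\,U=2\kappa LU.$$
Some fixed pair $A_1,A_2$ attains this average. □

### B. From Blocks to One Bit

For $j\in\{1,2\}$, let $\nu_j$ give probability $2/3$ to symbol $j$ and $1/3$ to the other. The law $\mathbb P^{p,j}$ generates symbols as follows. After each block, a *cut* occurs independently with probability $p$. The cuts divide the blocks into *runs*, and each run receives an independent symbol from $\nu_j$.

A selector that is calm at every cut behaves like the chain in the next lemma.

**Lemma 2 (One-Bit Chains):** Let $F_1,\dots,F_m:\{1,2\}^3\to\{1,2\}$ and $c_h=F_h(c_{h-1},\sigma_{h-1},\sigma_h)$. Call the chain *live* if $c_m$ is not a function of $(c_0,\sigma_0)$ alone. Under $\mathbb P_j$, let $\sigma_0,\dots,\sigma_m$ be i.i.d. with law $\nu_j$, and let $(c_0,\sigma_0)$ be independent of the later symbols. Then a live chain satisfies
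$$\mathbb P_1(c_m\ne1)+\mathbb P_2(c_m\ne2)\ge1/9.$$

The law of $c_0$ may depend on $j$. A live chain therefore errs even when it starts with the correct answer.

*Proof:* Let $h$ be the least index such that, started from any value of $(c_h,\sigma_h)$, the output does not depend on later symbols. Then $1\le h\le m$. We can write $c_m=\psi(c_{h-1},\sigma_{h-1},\sigma_h)$, and minimality gives a pair $(b,s)$ with $\psi(b,s,1)\ne\psi(b,s,2)$.

Put $e_j(c)=\mathbb P_{\sigma\sim\nu_j}(\psi(c,s,\sigma)\ne j)$. Then $e_1(b),e_2(b)\ge1/3$. For $c=3-b$,
$$e_1(c)+e_2(c)\ge\sum_\sigma\min\{\nu_1(\sigma),\nu_2(\sigma)\}=2/3.$$
Hence $\min e_1+\min e_2\ge1/3$. Since $\sigma_{h-1}=s$ has probability at least $1/3$, we have $\mathbb P_j(c_m\ne j)\ge\frac13\min e_j$. Summing over $j$ completes the proof. □

### C. From Choices to Memory

For the upper bounds, divide the rounds into $J=\lceil T/w\rceil$ *frames* of length $w=\lfloor L/2\rfloor\ge1$, padding with zero losses. Then $J\ge T/L$, $Jw\le2T$ and $JL\le6T$. Let $y_v\in[0,1]^N$ be the average loss vector of frame $v$.

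A *machine* has finitely many states. It draws $Z_{v+1}$ from a fixed kernel given $(Z_v,y_v)$, and each state names a model, its *incumbent*.

Fix $r$ with $g=\lfloor(w-7)/(3r)\rfloor\ge1$, and split the positions $8,11,\dots,3rg+5$ into $r$ groups of size $g$. A *marked word* for $i$ is a word in $[N]^w$ that equals $i$ except at the following places:

- Positions 3 and 5 carry a fixed letter other than $i$.
- One position in each group carries any letter other than $i$.

There are $((N-1)g)^r$ marked words for each $i$. Each has $r+2$ deviations from $i$ and at most $2r+5$ switches, counting one at the end of the frame. Its extra cost is at most
$$(3r+7)L_c.\tag{3}$$

**Lemma 3 (Simulation):** Assign distinct words to the states, each a constant or marked word for the incumbent. Using its window, fresh coins and $t\bmod w$, a selector can play a sequence distributed as the words of $Z_1,Z_2,\dots$. If all words are marked, a stationary selector can do so.

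*Proof:* The window contains the previous frame and the played part of the current frame. The previous frame reveals $Z_{v-1}$ and $y_{v-1}$, and so determines the law of the current word. Draw the next letter from that law, conditioned on the letters already played. In the first frame, use the initial law.

In a concatenation of marked words, four consecutive switches occur only across positions 2 to 6 of a frame. Every full window contains a complete frame, so it reveals $t\bmod w$. A shorter window reveals $t$. □

## V. Framework Design

### A. Conception of the Random-Scale Challenger

Algorithm 1 occasionally compares its incumbent with a random challenger. The duration of the comparisons is governed by a level, which is drawn once. A level may lose when the best model changes at its own time scale, but faster levels then gain by tracking those changes. The weights in Step 1 make the losses and gains cancel.

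**Algorithm 1: Random-Scale Challenger (RSC).**

**Input:** An integer $d\ge1$. Put $q=2^d$, $D=N(d+1)$, $\beta=1+1/N$ and $p_k=q^{-4k-2}$.

1. Draw $k\in\{0,\dots,D-1\}$ with probability proportional to $\beta^k$. Set $p=p_k$, set the incumbent to $i=1$, and start a run.
2. At the start of each run, make it a *trial* with probability $q^{-2}$. In a trial, draw a uniform challenger $j\in[N]$ and set $X=0$.
3. In each frame, follow $i$ and observe $y$. In a trial, with probability $q^2p\,|y(i)-y(j)|$, add $\operatorname{sign}(y(i)-y(j))$ to $X$ and clip it to $[-q^3,q^3]$.
4. After each frame, end the run with probability $p$. When a trial ends, replace $i$ by $j$ with probability $X^+/q^3$.

### B. Design of the Two Selectors

The state of RSC is $(k,i)$ outside trials and $(k,i,j,X)$ within them.

The *seeded* implementation keeps $k$ in the seed. It plays the constant word of the incumbent outside trials and pays for marked words only during trials.

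The *stationary* implementation must also record $k$ and the frame boundaries in its choices. It plays a marked word in every frame.

## VI. Theoretical Analysis

### A. The Limit of Seeded Selectors

**Theorem 1:** There is an absolute constant $c>0$ such that every seeded window selector has an instance with
$$R_T\ge c\,\kappa\,T\,2^{-12\sqrt{\log(T/L)}}.$$

The main step is the following lemma.

**Lemma 4:** Suppose a seeded selector satisfies $M(s)\le\varepsilon n$ and $U(s)\le fn$ for every $s\in\{1,2\}^n$. If $B\ge2$ and the integer $D$ satisfies $B^D\ge2n$, then $\varepsilon+Bf\ge36^{-D}/6$.

*Proof:* Under $\mathbb P^{p,j}$, fix the seed, the cuts, and the symbols of all runs before the one containing block $v$. Consider the two possible symbols of that run. Call $v$ *responsive* if they give different values of $b_v$. Call $v$ *unstable* if at least one of them makes it busy. Each symbol has probability at least $1/3$, so the expected number of unstable blocks is at most $3fn$. Define
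$$G(p)=\max_j\frac1n\sum_v\mathbb P^{p,j}(v\text{ is responsive}),\qquad \mathcal E(p)=\sum_{j=1}^2\frac1n\sum_v\mathbb P^{p,j}(b_v\ne j).$$

*Step 1: One scale.* If $v$ is not responsive, the conditional probability of $b_v\ne s_v$ is $\frac13+\frac13\mathbf 1\{b_v\ne j\}$. Therefore
$$\mathbb P^{p,j}(b_v\ne s_v)\ge\tfrac13+\tfrac13\mathbb P^{p,j}(b_v\ne j)-\tfrac23\mathbb P^{p,j}(v\text{ is responsive}).$$
By the assumption on $M$, the left side sums over $v$ to at most $n/3+\varepsilon n$. Adding the inequalities for $j=1,2$ gives
$$\mathcal E(p)\le6\varepsilon+4G(p).\tag{4}$$

*Step 2: Two scales.* Draw *fine* cuts at rate $p$, and promote each independently to a *coarse* cut with probability $1/B$. The coarse rate is $p'=p/B$.

Consider a coarse run $(v_0,v_m]$ that ends at a coarse cut $v_m\le n$, and let $v_1<\dots<v_m$ be its fine cuts. Define $F_h(b,s,s')$ as the value of $b_{v_h}$ when the selector starts after block $v_{h-1}$ with window $[b,s]$ and is then fed symbol $s'$. If $v_0=0$, the map $F_1$ starts from the empty history and ignores $(b,s)$. These maps depend only on the seed and the cuts. Let $\Lambda$ be the expected number of such coarse runs whose chain is live.

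First assign symbols to the *coarse* runs, using the $j$ that attains $G(p')$. Suppose $v_m$ is responsive and none of $v_0,\dots,v_{m-1}$ is an unstable block. Then the chain reproduces the selector on both constant inputs, and the two outputs differ. So the chain is live.

The cut coins after a block are independent of whether that block is responsive or unstable. Each fine cut appears among $v_0,\dots,v_{m-1}$ for at most one coarse run. Hence
$$\Lambda\ge p'nG(p')-3pfn.\tag{5}$$

Now assign symbols from $\nu_j$ to the *fine* runs instead. Run each chain with $c_0=b_{v_0}$ and $\sigma_h=s_{v_h}$. If $v_0=0$, use $c_0=1$ and an extra independent draw for $\sigma_0$. Conditionally on the seed and the cuts, Lemma 2 applies to every live chain. Moreover, $c_m=b_{v_m}$ unless one of $v_0,\dots,v_{m-1}$ is a busy block. Summing over coarse runs and over $j$, and using the independence of the cut coins again, gives
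$$\Lambda/9\le p'n\,\mathcal E(p)+2pfn.\tag{6}$$

Combining (4)–(6) yields the recursion
$$G(p/B)\le36\,G(p)+54\varepsilon+21Bf.\tag{7}$$

*Step 3: The extreme scales.* At $p=1$, every block is its own run, and its first choice precedes any sight of its symbol. A responsive block is then unstable, so $G(1)\le3f$. Iterating (7) gives
$$G(B^{-D})\le36^D(2\varepsilon+3Bf).$$

At rate $B^{-D}$, there is no cut with probability at least $1/2$. On the constant sequence with symbol $j$, the expected number of blocks with $b_v\ne j$ is at most $\varepsilon n$. Comparing the two constant sequences gives $G(B^{-D})\ge(1-2\varepsilon)/2$. Thus $1/2\le36^D(3\varepsilon+3Bf)$. □

*Proof of Theorem 1:* Set
$$D=\big\lceil\sqrt{\log(2n)}\,\big\rceil,\qquad B=2^D,\qquad\varepsilon=\frac{36^{-D}}{13},\qquad\delta=\frac{\kappa\varepsilon}{2B}.$$
Suppose that $R_T\le\delta\varepsilon Ln$ on all instances. By (2), $M(s)\le\varepsilon n$ for every $s$. Since $M(s)\ge-n$, (2) also gives $U(s)\le fn$ with $f=2\delta/\kappa=\varepsilon/B$. Then $\varepsilon+Bf=2\varepsilon<36^{-D}/6$, contrary to Lemma 4.

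Some instance therefore has
$$R_T>\delta\varepsilon Ln=\frac{\kappa Ln}{338}\,2592^{-D}.$$
Finally, $Ln\ge T/3$, $2592<2^{12}$ and $D\le\sqrt{\log(T/L)}+2$. □

### B. The Effectiveness of RSC

**Theorem 2:** If $T$ is known and $L\ge50+9\sqrt{\log T}$, some seeded window selector satisfies, on every instance,
$$R^{\rm sw}_T\le136\,N\,T\,2^{-\frac13\sqrt{\log(T/L)/N}}.$$

We first bound the regret of the incumbents.

**Lemma 5:** If $\log J\ge9Nd^2$, the incumbents $i_v$ of RSC satisfy
$$\mathbb E\sum_{v\le J}y_v(i_v)-\min_j\sum_{v\le J}y_v(j)\le\frac{15NJ}q.$$

*Proof:* Set $y_v=0$ for $v>J$. Sums over runs $I$ include those that start by frame $J$. Write $Y_I(j)=\sum_{v\in I}y_v(j)$. For $0\le k\le D$, let
$$V_k=\mathbb E\sum_I\min_jY_I(j),$$
where runs end at rate $p_k$. Since $d(4D+2)\le9Nd^2$, we have $p_kJ\ge1$ for all these $k$. The expected number of runs at rate $p_k$ is thus at most $2p_kJ$.

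*Step 1: One trial.* Fix a level $k<D$ and put $p=p_k$. Let $h_I(i,j)$ be the probability that a trial on $I$ with incumbent $i$ and challenger $j$ ends in replacement. Note that $h_I(j,j)=0$.

Put $\lambda_I=q^2p|I|$. Without clipping, the final counter $\tilde X$ has mean $q^2p(Y_I(i)-Y_I(j))$ and variance at most $\lambda_I$. The number $\xi$ of updates satisfies $\mathbb E\xi^2\le\lambda_I+\lambda_I^2$. Clipping changes $\tilde X^+$ by at most $\xi\mathbf 1\{\xi>q^3\}\le\xi^2/q^3$. Consequently,
$$\Big|\frac qp\,h_I(i,j)-\big(Y_I(i)-Y_I(j)\big)^+\Big|\le\zeta_I:=\frac1{q^2p}\Big(\sqrt{\lambda_I}+\frac{\lambda_I+\lambda_I^2}{q^3}\Big).\tag{8}$$

Run lengths are geometric, so $\mathbb E\lambda_I=q^2$, $\mathbb E\lambda_I^2\le2q^4$ and $\mathbb E\zeta_I\le4/(qp)$. The length of a run is independent of its starting time. Hence
$$\mathbb E\sum_I\zeta_I\le8J/q.\tag{9}$$

*Step 2: One level.* For the analysis, retain each run end independently with probability $q^{-4}$. This groups the runs into *epochs* that end at rate $p_{k+1}$. Let $j_I$ be the best model on the epoch containing $I$, with ties broken by index, and let $i_I$ be the incumbent during $I$. Then $\mathbb E\sum_IY_I(j_I)=V_{k+1}$.

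Condition on the runs and epochs. Given $i_I$, the probability of moving to $j_I$ after $I$ is $h_I(i_I,j_I)/(Nq^2)$. The probability of moving away from $j_I$ is at most $\max_jh_I(j_I,j)/q^2$. Within an epoch, arrivals at its best model exceed departures by at most one. Therefore
$$\frac1{Nq^2}\,\mathbb E\sum_Ih_I(i_I,j_I)\le\frac{2pJ}{q^4}+\frac1{q^2}\,\mathbb E\sum_I\max_jh_I(j_I,j).$$
Multiply by $Nq^3/p$, and apply (8) and (9) to both sides:
$$\mathbb E\sum_IY_I(i_I)-V_{k+1}\le N(V_{k+1}-V_k)+\frac{(10N+8)J}q.\tag{10}$$

*Step 3: Mixing the levels.* Put $\Gamma_k=\min_j\sum_vy_v(j)-V_k\in[0,J]$. By (10), the regret of level $k$ is at most $N(\Gamma_k-\beta\Gamma_{k+1})+14NJ/q$. The first term telescopes under the weights $\beta^k$:
$$\frac{\sum_{k<D}\beta^kN(\Gamma_k-\beta\Gamma_{k+1})}{\sum_{k<D}\beta^k}=\frac{\Gamma_0-\beta^D\Gamma_D}{\beta^D-1}\le\frac Jq,$$
because $\beta^D\ge2^{d+1}=2q$. □

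*Proof of Theorem 2:* Let $d=\lfloor\frac13\sqrt{\log(T/L)/N}\rfloor$. If $d=0$, a constant choice suffices. Otherwise Lemma 5 applies.

Take $r=3d+3$. The assumption on $L$ gives $L\ge36d+50$, so $g\ge2$. Each incumbent has at least $8(N-1)q^3\ge N(2q^3+1)$ marked words, enough to encode $(j,X)$. Lemma 3 now gives the seeded implementation.

Each frame lies in a trial with probability $q^{-2}$, and all switches occur within or at the end of trial frames. By Lemma 5 and (3),
$$R^{\rm sw}_T\le\frac{15NJw}q+\frac{(9d+16)L_cJ}{q^2}\le\frac{(30N+75)T}q\le\frac{68NT}q.$$
The claim follows from the choice of $d$. □

**Corollary 1:** Fix $N\ge2$. If $L/L_c$ is bounded and $\log T\le L\le T^{0.99}$, then as $T\to\infty$ the minimax switching regret of seeded window selectors is
$$T\,2^{-\Theta(\sqrt{\log T})}.$$
For fixed $\alpha$, the same holds for the interval regret of Section III-A.

*Proof:* Combine Theorems 1 and 2 with (1). □

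### C. The Limit of Stationary Selectors

**Theorem 3:**

(a) Every stationary window selector satisfies $\liminf_{T\to\infty}T^{-1}\sup R_T\ge\kappa/6120$, where the supremum is over instances.

(b) Some stationary window selector satisfies $R^{\rm sw}_T\le CL_cT/L$ on every instance, for all $T\ge L\,2^{9N\lceil\log(NL)\rceil^2}$. The constant $C$ is absolute.

*Proof of (a):* Take $\delta=\kappa/102$ in Lemma 1. It suffices to find a random infinite symbol sequence whose prefixes satisfy
$$\liminf_n\frac1n\,\mathbb E[M+102\,U]\ge\frac1{60}.\tag{11}$$

Start the selector from $[b,s]$ and feed it symbol $s'$ for a geometric number of blocks with mean $1/p$. Let $\phi(p)$ be the largest probability, over $(b,s,s')$, that the final bit differs from $b$. The function $\phi$ is continuous on $(0,1]$. With $\theta=1/100$, one of three cases must hold:

1) $\phi(p)=\theta$ for some $p$.
2) $\phi(1)>\theta$, in which case we put $p=1$.
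3) $\phi(p)<\theta$ for all $p$.

In the first two cases, let $(j,s,s')$ attain $\phi(p)$, and use $\mathbb P^{p,j}$. The block contents form a finite Markov chain with kernel $(1-p)P_0+pP_1$. Here $P_0$ appends a block with the same symbol, and $P_1$ appends one with a fresh symbol. The Cesàro limit $\mu$ of the laws of the blocks is stationary. Solving the stationarity equation gives
$$\mu=\mu\,pP_1\sum_{h\ge0}(1-p)^hP_0^h.$$
Thus one complete run also preserves $\mu$.

Start from $\mu$, and let $b$ and $b'$ be the bits before and after one run. Put $z=\mathbb P(b\ne j)$ and $\rho=\mathbb P(b\ne b')$, and let $u=\lim\mathbb EU/n$. The symbol of the run is independent of $b$, so it differs from $b'$ with probability at least $\frac13+\frac z3-\rho$. Comparing with model $j$ gives
$$\liminf_n\mathbb EM/n\ge z/3-\rho.\tag{12}$$

Windows not of the form $[\cdot,\cdot]$ have $\mu$-mass at most $u$. Hence $\mu([j,s])\ge\frac13-z-u$. By stationarity,
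$$\mathbb P(b\ne j,\ b'=j)=\mathbb P(b=j,\ b'\ne j)\ge\frac\theta3\Big(\frac13-z-u\Big).\tag{13}$$

In Case 1, the left side of (13) is at most $\theta z+u$, which gives $z\ge\frac1{12}-76u$. Also $\rho\le\theta+u$. The right side of (12) is then at least $\frac1{60}-27u$.

In Case 2, a change of bit makes the new block busy, so $\rho\le u$. Now (13) gives $z\ge\frac13-301u$. The right side of (12) is then at least $\frac19-102u$. Both cases yield (11).

In Case 3, feed symbol 1. If every block is busy with probability at least $1/2$, then (11) holds because $M\ge0$. Otherwise, for some $b$, some fixed block ends in $[b,1]$ with probability at least $1/4$. After that block, feed $3-b$ forever. Starting from $[b,1]$, the long-run expected fraction of bits different from $b$ exists because the chain is finite. It equals the corresponding Abel limit, which is at most $\theta$. So $\liminf M/n\ge(1-\theta)/4$, and (11) follows. □

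*Proof of (b):* Run RSC with $d=\lceil\log(NL)\rceil$, so that $NL\le q<2NL$. The number of states with a given incumbent is
$$D\big(1+N(2q^3+1)\big)\le q^6\le(2NL)^6.$$
Take $r=12$. For $L$ above an absolute constant $L_0$, we have $g^2\ge4L$, and hence $((N-1)g)^{12}\ge(2NL)^6$. Every state can receive its own marked word, so Lemma 3 gives a stationary selector. By Lemma 5 and (3),
$$R^{\rm sw}_T\le\frac{30NT}q+43L_cJ\le\frac{288\,L_cT}L.$$
For $L\le L_0$, a constant choice has regret at most $T\le L_0L_cT/L$. □

## VII. Conclusion

The square-root guarantee of IPOC cannot be extended to window selectors. In the regime of Corollary 1, the best possible regret is $T\,2^{-\Theta(\sqrt{\log T})}$, which is sublinear but exceeds every power $T^{1-c}$. Stationary selectors have linear regret, with optimal long-run slope $\Theta(L_c/L)$ for every pool size.

The constants in the exponent and their dependence on $N$ remain open, and the upper bounds take effect only at very long horizons. The interval lower bounds use separate calibration of each step at a fixed level, and selectors that observe only base losses and their own choices. They do not cover adaptive levels, copula calibration, or selectors that inspect residuals or the ensemble's realized loss. We also do not know whether a clock without a seed permits sublinear regret.
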